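# Improved Regret of Linear Contextual Bandit under Margin Exponents Larger than One

Claude

*Autonomous unpublished manuscript*

Mao, Tang and Wang studied two-armed linear contextual bandits in dimension $d$ under a margin condition with width $\delta$ and exponent $\alpha$. Their regret bound is $\widetilde{\mathcal O}(d/\delta)$ for every $\alpha\ge1$, and they asked whether this is minimax optimal when $\alpha>1$. We show that it is not. Under the same assumptions, one adaptive policy recovers their bound for $\alpha\le1$ and has regret
$$\widetilde{\mathcal O}\Big(d\,\delta^{-\frac{\alpha}{3\alpha-2}}+d^{\frac{3\alpha+1}{4\alpha}}\delta^{-1}\Big)$$
for every $\alpha\in(1,\infty]$, uniformly in the horizon. We also prove that the first term is unavoidable. This determines the minimax regret up to logarithmic factors whenever $d\ge\delta^{-8\alpha/(3\alpha-2)}$. Under a hard gap, the rate in this regime is $d\delta^{-1/3}$. The main tool is a bound on the number of substantially different linear rules that can have a margin under one subgaussian distribution.

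*Key words:* linear contextual bandits, margin condition, minimax regret, metric entropy, subgaussian vectors.

## 1. Introduction

In personalized treatment, pricing and recommendation, a decision maker observes the features of an individual, chooses an action, and sees the outcome of that action only. The linear response bandit of Goldenshluger and Zeevi (2013) is a basic model of such problems. Its difficulty depends on how often the two actions are nearly tied. If $\Delta(x)$ is the difference of their mean rewards at context $x\in\mathbb R^d$, the generalized margin condition requires $\mathbb P[|\Delta(x)|<h]\le(h/\delta)^\alpha$.

The closest earlier work is that of Mao, Tang and Wang (henceforth MTW). For subgaussian contexts satisfying an eigenvalue condition, they obtain regret $\widetilde{\mathcal O}(T^{(1-\alpha)/2}d^{(1+\alpha)/2}\delta^{-\alpha})$ over $T$ periods when $\alpha\le1$, with a matching lower bound. A polynomial improvement is therefore possible only for $\alpha>1$. There their theorem gives $\widetilde{\mathcal O}(d/\delta)$, and their Remark 1 leaves its optimality open. Ma and Cai (2026) also record this case as open.

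We answer the question negatively for every $\alpha>1$. Table 1 and the next subsection describe the results.

**Table 1. Summary of results.** All rows use Assumptions A1–A4. Logarithmic factors are omitted, and the lower bounds are for large $T$.

| Paper | Exponent | Upper bound | Lower bound |
|---|---|---|---|
| MTW | $\alpha\le1$ | $T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}$ | $T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}$ |
| MTW | $\alpha>1$ | $d\delta^{-1}$ | N/A |
| This paper | $\alpha>1$ | $d\delta^{-\frac{\alpha}{3\alpha-2}}+d^{\frac{3\alpha+1}{4\alpha}}\delta^{-1}$ | $d\delta^{-\frac{\alpha}{3\alpha-2}}+d^{\frac{\alpha+1}{2\alpha}}\delta^{-1}$ |
| This paper | $\alpha=\infty$ | $d\delta^{-1/3}+d^{3/4}\delta^{-1}$ | $d\delta^{-1/3}+d^{1/2}\delta^{-1}$ |

### 1.1. Our contributions

**Regret below $d/\delta$.** For $\alpha>1$, our upper bound equals $d/\delta$ multiplied by
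$$\delta^{\frac{2\alpha-2}{3\alpha-2}}+d^{-\frac{\alpha-1}{4\alpha}}$$
and by logarithmic factors. The gain is polynomial whenever $1/\delta$ is a positive power of $d$. The policy does not know $\alpha$, $\delta$, $T$ or the eigenvalue bound. It uses the fact that, for $\alpha>1$, the optimal decision boundary lies in a region of low density. The contexts themselves then carry information about the boundary.

**The minimax rate in high dimension.** We prove a lower bound that matches the first term of the upper bound. Thus $\alpha/(3\alpha-2)$ is the optimal exponent of $1/\delta$ once $d\ge\delta^{-8\alpha/(3\alpha-2)}$. For smaller $d$ the two bounds can differ, by at most $d^{(\alpha-1)/(4\alpha)}$ up to logarithms. We do not close this gap.

**An entropy bound for rules with a margin.** Linear rules in $\mathbb R^d$ can have metric entropy of order $d$. Lemma 2 shows that, under any subgaussian distribution, the rules with a wide enough margin have polynomially smaller entropy. It requires no independence, symmetry or density assumption.

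### 1.2. Additional related works

General margin exponents are considered by Bastani et al. (2021), Li et al. (2021), Papini et al. (2021) and Lee et al. (2025). It is known from this literature that diverse contexts and a strong margin permit regret bounded in $T$. Our contribution concerns the size of that bound. Song and Zhou (2022) obtain the rate $d\log T$ under a linear margin condition. Oh and Lee (2026) show that $d^2/\delta$ is the gap-dependent rate for unrestricted action sets, which is a different model.

Several ideas below have earlier sources.

- Shrinking a hypothesis class with unlabeled data is the principle behind Balcan and Blum (2010) and Ben-David et al. (2009).
- Deducing subgaussianity from a maximal Gaussian sum follows Banaszczyk (1993).
- Studying a distribution through a noisy Gaussian observation underlies stochastic localization (Eldan 2013). Zadik (2026) applies such observations to Gaussian widths.
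- The spread of the inner product of two independent vectors is studied by Chakrabarti and Regev (2012) for large sets, and by Jiang et al. (2019) for log-concave laws.
- Lemma 6 is a deconvolution in the style of Stefanski and Carroll (1990).
- The lower bound combines a hidden-direction construction, as in Diakonikolas et al. (2017), with the information argument of Russo and Zou (2016).

## 2. Problem Setup

We use the model of MTW. Contexts $x_1,x_2,\ldots\in\mathbb R^d$ are i.i.d. with unknown law $\mathcal P_x$. After seeing $x_t$, the policy chooses $a_t\in\{1,2\}$ and receives $Y_t=\langle x_t,\beta^{(a_t)}\rangle+\varepsilon_t$. The noises are i.i.d., $\sigma^2$-subgaussian and independent of the contexts. A policy is admissible if $a_t$ depends only on the past, on $x_t$, and on independent randomness.

Let $\Delta_\beta=\beta^{(1)}-\beta^{(2)}$ and $\Delta(x)=\langle x,\Delta_\beta\rangle$. With $a_t^*$ denoting an optimal action,
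$$\mathrm{Regret}_\pi(T)=\sum_{t=1}^T|\Delta(x_t)|\,\mathbb 1\{a_t\ne a_t^*\}.$$

We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_{L^q}=(\mathbb E\|v\|^q)^{1/q}$, and $\operatorname{sgn}0=1$. A random vector $v$ is $c^2$-subgaussian if $\mathbb Ee^{\langle u,v\rangle}\le e^{c^2\|u\|^2/2}$ for all $u$. This implies $\mathbb Ev=0$ and $\mathbb Evv^\top\preceq c^2\mathbf I$.

### 2.1. Main Assumptions

The assumptions are those of MTW, with every exponent allowed.

**Assumption A1 (Subgaussian contexts).** *$\mathcal P_x$ is $a^2$-subgaussian.*

**Assumption A2 (Bounded coefficients).** *$\|\beta^{(1)}\|,\|\beta^{(2)}\|\le b_0$.*

**Assumption A3 (Eigenvalues).** *For some $\underline\lambda>0$, both $\mathbb E[xx^\top\mathbb 1\{\Delta(x)>0\}]$ and $\mathbb E[xx^\top\mathbb 1\{\Delta(x)<0\}]$ are at least $\underline\lambda\mathbf I$.*

**Assumption A4 (Generalized margin).** *The function $\phi(h)=\mathbb P[|\Delta(x)|<h]$ satisfies $\phi(h)\le(h/\delta)^\alpha$ for all $h>0$, where $\delta>0$ and $\alpha\in(0,\infty]$. For $\alpha=\infty$ this means $\phi(\delta)=0$.*

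As in MTW, $a,\sigma,b_0,\underline\lambda$ are treated as constants, and $a,\sigma$ are known. Dividing contexts by $a$ and rewards by $\sigma$, we take $a=\sigma=1$ in the algorithm and its analysis. At $\alpha=\infty$, exponents are read as limits.

## 3. Proposed Algorithm: Margin-Penalized Rule Selection

For $\theta\in\mathbb R^d$, the *rule* $\theta$ plays arm 1 exactly when $\langle x,\theta\rangle\ge0$. Define $m(\theta)=\mathbb E[x\operatorname{sgn}\langle x,\theta\rangle]$, so that $\|m(\theta)\|\le1$. The expected regret of the rule in one period is
$$R(\theta)=\mathbb E\big[|\Delta(x)|\mathbb 1\{\operatorname{sgn}\langle x,\theta\rangle\ne\operatorname{sgn}\Delta(x)\}\big]=\tfrac12\langle\Delta_\beta,m(\Delta_\beta)-m(\theta)\rangle.\tag{1}$$

The algorithm runs in epochs $j=1,2,\ldots$ of length $n_j$, where
$$n_j=2^j,\qquad \ell_j=10\lceil\log_2(dn_j)\rceil,\qquad r_j=\ell_j\sqrt{8d/n_j}.$$
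Let $\mathbb P_j$ and $\mathbb E_j$ refer to the empirical law of the contexts in epoch $j$. Given an estimate $\widehat\Delta_j$ of $\Delta_\beta$, define
$$\begin{aligned}
\widehat\lambda_j(\theta)&=\min_{\|u\|=1,\ \varsigma=\pm1}\mathbb E_j\big[(\langle x,u\rangle^2\wedge\ell_j^2)\,\mathbb 1\{\operatorname{sgn}\langle x,\theta\rangle=\varsigma\}\big],\\
\widehat L_j(\theta)&=\mathbb E_j\big[(|\langle x,\widehat\Delta_j\rangle|\wedge\ell_jr_j)\,\mathbb 1\{\operatorname{sgn}\langle x,\theta\rangle\ne\operatorname{sgn}\langle x,\widehat\Delta_j\rangle\}\big],\\
\mathrm{pen}_j(\theta)&=C_0\ell_j^3r_j\min_{K\in[d]}K\Big(\mathbb P_j\big[|\langle x,\theta\rangle|<2r_j/K\big]+r_j^2+d^{-1/4}\Big).
\end{aligned}$$

**Algorithm 1. Linear Bandit with Margin-Penalized Rule Selection**

*Input:* a constant $C_0$. Set $\mathcal C_0=\emptyset$. For $j=1,2,\ldots$:

1. If $\mathcal C_{j-1}=\emptyset$, play arm 1 in the first half of epoch $j$ and arm 2 in the second half. Otherwise play the rule $\widehat\theta_{j-1}$ throughout the epoch.
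2. Form the Gram matrices $\mathbf V_j^{(1)},\mathbf V_j^{(2)}$ of the two arms from this epoch alone. If either is singular, set $\mathcal C_j=\emptyset$ and go to the next epoch.
3. Let $\widehat\Delta_j$ be the difference of the two least squares estimates from this epoch.
4. Set $\mathcal C_j=\{\theta:\|\theta-\widehat\Delta_j\|\le r_j,\ \widehat\lambda_j(\theta)\ge3/(4\ell_j)\}$.
5. If $\mathcal C_j\ne\emptyset$, let $\widehat\theta_j$ minimize $\widehat L_j+\mathrm{pen}_j$ over $\mathcal C_j$.

The loss $\widehat L_j$ estimates the reward given up by departing from the least squares rule. The penalty favors boundaries with few contexts nearby. The constraint on $\widehat\lambda_j$ ensures that both arms receive informative contexts in the next epoch.

The objective takes finitely many values and all the sets involved are semialgebraic, so a measurable minimizer exists. The minimization is nonconvex, and we make no claim of computational efficiency.

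## 4. Main Result: Regret Upper Bound

**Theorem 1 (Regret Upper Bound).** *There is a universal constant $C_0$ such that, under Assumptions A1–A4, Algorithm 1 has expected regret $\widetilde{\mathcal O}(\sqrt{dT})$ and satisfies the following.*

*(a) If $\alpha\in(0,1]$, then $\mathbb E[\mathrm{Regret}_\pi(T)]=\widetilde{\mathcal O}\big(T^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}\big)$.*

*(b) If $\alpha\in(1,\infty]$, then*
$$\sup_{T\ge1}\mathbb E[\mathrm{Regret}_\pi(T)]\le C\log^7(2+d/\delta)\Big(d\,\delta^{-\frac\alpha{3\alpha-2}}+d^{\frac{3\alpha+1}{4\alpha}}\delta^{-1}\Big).$$

*The constants depend only on $a,\sigma,b_0,\underline\lambda$ and, in (b), on $\alpha$.*

The $\sqrt{dT}$ bound and part (a) recover Theorem 1 of MTW. Part (b) is the improvement.

First consider the dependence on $\delta$. In the term linear in $d$, the exponent of $1/\delta$ falls from $1$ to $1/3$ as $\alpha$ grows. Next consider the dependence on $d$. In the term linear in $1/\delta$, its exponent falls from $1$ to $3/4$. For example, $\alpha=2$ gives $\widetilde{\mathcal O}(d/\sqrt\delta+d^{7/8}/\delta)$.

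We have not optimized the dependence on $\underline\lambda$. It enters through an initial phase whose length can be exponential in $1/\underline\lambda$, whereas the dependence in MTW is polynomial.

### 4.1. Technical Lemmas on Rules with a Margin

Call epoch $j\ge2$ *regular* if $\ell_j\ge1/\underline\lambda$ and $n_i\ge64C_1d\ell_i^7$ for $i\in\{j-1,j\}$. Here $C_1\ge1$ is the universal constant of Lemma 7. A regular epoch has $r_j\le1$. In the lemmas and appendices, $C$ denotes a universal constant that may change between lines.

**Lemma 1 (Regret of the Selected Rule).** *Suppose A1–A3 hold and epoch $j$ is regular. Write $n,\ell,r$ for $n_j,\ell_j,r_j$. With probability at least $1-Cn^{-2}$, we have $\mathcal C_j\ne\emptyset$, $\|\widehat\theta_j-\Delta_\beta\|\le2r$, and*
$$R(\widehat\theta_j)\le C\ell^3r\min_{K\in[d]}K\big(\phi(2r/K)+r^2+d^{-1/4}\big)+C\ell r^2.\tag{2}$$

The usual analysis applies the margin condition at the scale $r$ of the estimation error. Inequality (2) applies it at the finer scale $r/K$. This is made possible by the next lemma.

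**Lemma 2 (Few Rules Have a Margin).** *Let $x\in\mathbb R^d$ be $1$-subgaussian and let $\ell\ge10\log_2(2d)$ be an even integer. For $\theta_0\in\mathbb R^d$, $\rho>0$, $K\in[1,d]$ and $p\in[0,1]$, put*
$$\Theta=\big\{\theta:\|\theta-\theta_0\|\le\rho,\ \ \mathbb P[|\langle x,\theta\rangle|<\rho/K]\le p\big\}.$$
*Let $\epsilon\in[1/d,1]$. If $\theta_1,\ldots,\theta_N\in\Theta$ and the vectors $m(\theta_i)$ are pairwise at least $\epsilon$ apart, then*
$$\epsilon\sqrt{\log N}\le C\ell^{5/2}K\big(d^{1/4}+p\sqrt d\big).$$

A covariance bound alone would not suffice here. If $x$ is uniform on $\{\pm\sqrt d\,e_i\}_{i\le d}$, every $\theta\in\{\pm d^{-1/2}\}^d$ has $|\langle x,\theta\rangle|=1$ and $m(\theta)=\theta$. The left side can then be of order $\sqrt d$ with $K=1$ and $p=0$.

Lemmas 1 and 2 are proved in Appendices A and B.

### 4.2. Proof of Theorem 1

In this proof constants may depend on $b_0$ and $\underline\lambda$. Each period has expected regret at most $\mathbb E|\Delta(x)|\le2b_0$. Chebyshev's inequality gives $\phi(4b_0)\ge3/4$, so A4 implies $\delta^{\min(\alpha,1)}\le C$.

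All epochs with $n_j\ge Cd\log^7(2d)$ are regular. Hence the epochs that do not follow a regular epoch contribute at most
$$C\min\{T,\ d\log^7(2d)\}.$$
This is within each claimed bound. Failures of the event in Lemma 1 contribute at most $\sum_jCn_{j+1}n_j^{-2}\le C$. It remains to sum $n_{j+1}R(\widehat\theta_j)=2n_jR(\widehat\theta_j)$ on that event, over regular epochs with $n_j\le T$.

Fix such an epoch and drop its index. Wherever $\widehat\theta$ chooses the wrong arm, $|\Delta(x)|\le|\langle x,\widehat\theta-\Delta_\beta\rangle|$. For a fresh context, this inner product is $(2r)^2$-subgaussian. Splitting at $2\ell r$ for the second bound, we get
$$R(\widehat\theta)\le2r,\qquad R(\widehat\theta)\le2\ell r\,\phi(2\ell r)+n^{-2}.\tag{3}$$

The first inequality gives $nR(\widehat\theta)\le C\ell\sqrt{dn}$. For $\alpha\le1$, the second gives
$$nR(\widehat\theta)\le C\ell^4n^{\frac{1-\alpha}2}d^{\frac{1+\alpha}2}\delta^{-\alpha}+n^{-1}.$$
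Summing over at most $\log_2T$ epochs proves the $\sqrt{dT}$ bound and part (a).

Now let $\alpha>1$ and put
$$\gamma=1-1/\alpha,\qquad q=r^2+d^{-1/4},\qquad h=\delta q^{1/\alpha}.$$
By A4, $\phi(h')\le qh'/h$ for $0<h'\le h$. We claim that
$$R(\widehat\theta)\le C\ell^4r^2(q/h+1)+n^{-2}.\tag{4}$$
Let $K=\lceil2r/h\rceil$. There are three cases.

- If $h\ge2\ell r$, the second inequality in (3) gives (4).
- If $h<2\ell r$ and $K\le d$, use (2), noting that $K\le4\ell r/h$ and $\phi(2r/K)\le q$.
- If $K>d$, then $r^2q/h\ge rd^{3/4}/2$, so the first inequality in (3) gives (4).

We have $q/h=q^\gamma/\delta\le(r^{2\gamma}+d^{-\gamma/4})/\delta$ and $nr^2=8d\ell^2$. Combining (4) with $R(\widehat\theta)\le2r$ yields
$$\begin{aligned}
nR(\widehat\theta)&\le C\ell^6d\Big(\min\Big\{\frac1r,\frac{r^{2\gamma}}\delta\Big\}+\frac{d^{-\gamma/4}}\delta+1\Big)\\
&\le C\ell^6\Big(d\,\delta^{-\frac1{1+2\gamma}}+d^{1-\gamma/4}\delta^{-1}\Big).
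\end{aligned}\tag{5}$$
Here $1/(1+2\gamma)=\alpha/(3\alpha-2)$ and $1-\gamma/4=(3\alpha+1)/(4\alpha)$.

Finally we remove the dependence on $T$. Let $\omega=(\min(\alpha,2)-1)/2$ and $n_*=d^{1+1/\omega}\delta^{-2}$. Summing (5) over the epochs with $n_j\le n_*$ gives the bound in (b). Assumption A4 also holds with exponent $1+2\omega$, so (3) gives
$$nR(\widehat\theta)\le C\ell^6\delta^{-1}(n_*/n)^\omega+n^{-1}.$$
The sum over $n_j>n_*$ is at most $C_\alpha\delta^{-1}\log^6(2+d/\delta)$, which is also within the bound. ∎

## 5. Main Result: Regret Lower Bound

Let $\mathfrak R_{\delta,\alpha}(T)$ be the minimax expected regret over instances satisfying A1–A4 with $a^2=2$, $b_0=1$, $\underline\lambda=1/2$ and $\mathcal N(0,1)$ noise.

**Theorem 2 (Regret Lower Bound).** *There is a universal $c>0$ such that, for $\alpha\in(1,\infty]$, $\delta\in(0,1/4]$ and $T\ge d$,*
$$\mathfrak R_{\delta,\alpha}(T)\ge c\min\Big\{\sqrt{dT},\ \ d\,\delta^{-\frac\alpha{3\alpha-2}}+d^{\frac{\alpha+1}{2\alpha}}\delta^{-1}\Big\}.$$

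The first term in Theorem 1(b) dominates the second exactly when $d\ge\delta^{-8\alpha/(3\alpha-2)}$. The two theorems therefore give the following.

**Corollary 1.** *If $\alpha\in(1,\infty]$, $\delta\le1/4$ and $T\ge d\ge\delta^{-8\alpha/(3\alpha-2)}$, then*
$$\mathfrak R_{\delta,\alpha}(T)=\widetilde\Theta\Big(\min\big\{\sqrt{dT},\ d\,\delta^{-\frac\alpha{3\alpha-2}}\big\}\Big).$$

The lower bound of MTW uses one context law for all hypotheses. For our first term the context law depends on the hypothesis, so the proof must also account for the information in the contexts.

### 5.1. Reduction to Estimating a Direction

For $1\le d'\le d$, let $\mathcal U=\{\pm1/\sqrt{d'}\}^{d'}\times\{0\}^{d-d'}$. Given $r\in(0,1]$ and laws $(\mathcal P_u)_{u\in\mathcal U}$, instance $u$ has context law $\mathcal P_u$, $\beta^{(1)}=ru$ and $\beta^{(2)}=0$.

**Lemma 3 (Lower Bound Reduction).** *Let $\mathcal P_0$ be a law with $\mathbb E_0xx^\top=\mathbf I$. Suppose that for every $u\in\mathcal U$:*

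*(i) $\mathrm{KL}(\mathcal P_u\|\mathcal P_0)\le r^2$ and $\mathbb E_u\langle x,u\rangle^2\le2$;*

*(ii) every measurable $g:\mathbb R^d\to[-1,1]$ satisfies*
$$\mathbb E_u\big[|\langle x,u\rangle|-g(x)\langle x,u\rangle\big]\ge\tfrac12-\mathbb E_0[g(x)\langle x,u\rangle].$$

*If $T\ge d'/r^2$, every admissible policy has expected regret at least $d'/(512r)$ on some instance.*

*Proof.* Draw $u$ uniformly from $\mathcal U$, and let $H$ be the history before period $t$. Let the reference instance have context law $\mathcal P_0$ and zero mean rewards. By (i) and the chain rule, the law of $H$ under instance $u$ has KL divergence at most $2(t-1)r^2$ from its reference law.

Put $g_H(x)=2\mathbb P[a_t=1\mid H,x_t=x]-1$ and $v(H)=\mathbb E_0[g_H(x)x]$, so that $\|v(H)\|\le1$. The vector $u$ is $(1/d')$-subgaussian. Apply the Donsker–Varadhan inequality against the product of the prior and the reference law. For every $\lambda>0$, it gives
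$$\lambda\,\mathbb E\langle v(H),u\rangle\le2(t-1)r^2+\lambda^2/(2d').$$
Optimizing $\lambda$, we get $\mathbb E\langle v(H),u\rangle\le2r\sqrt{(t-1)/d'}$. This is at most $1/4$ when $t-1\le d'/(64r^2)$.

By (ii), the average regret in each such period is at least $\frac r2(\frac12-\frac14)=r/8$. There are at least $d'/(64r^2)$ such periods. ∎

### 5.2. Proof of Theorem 2

Let $\gamma=1-1/\alpha$. Both families below satisfy, for some $\eta>0$,
$$\phi(h)=0\quad\text{for }h\le r\eta,\qquad\phi(h)\le2h/r\quad\text{for all }h>0.\tag{6}$$
Then A4 holds whenever $r\eta^\gamma\ge2\delta$. This is immediate for $\alpha=\infty$. For finite $\alpha$ and $h>r\eta$, it follows from
$$(h/\delta)^\alpha\ge(h/r)(r\eta^\gamma/\delta)^\alpha\ge2h/r.$$

**Gaussian contexts with a slab removed.** Take $d'=d$, $\mathcal P_0=\mathcal N(0,\mathbf I)$ and $\eta=r^2/2$. Let $\mathcal P_u$ be $\mathcal P_0$ conditioned on $|\langle x,u\rangle|\ge\eta$.

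The removed mass is at most $\eta\le1/2$, so $d\mathcal P_u/d\mathcal P_0\le(1-\eta)^{-1}\le2$. This gives (6). It also gives condition (i), because $-\log(1-\eta)\le2\eta$. By symmetry of $\mathcal P_u$,
$$\mathbb E_ue^{\langle v,x\rangle}=1+\mathbb E_u[\cosh\langle v,x\rangle-1]\le1+2(e^{\|v\|^2/2}-1)\le e^{\|v\|^2},$$
which is A1. Symmetry and $\mathbb E_uxx^\top\succeq\mathbf I$ give A3.

The integrand on the left of (ii) lies between $0$ and $2|\langle x,u\rangle|$. Hence the left side is at least
$$\sqrt{2/\pi}\,(1-\eta^2)-\mathbb E_0[g(x)\langle x,u\rangle],$$
which proves (ii). Finally, A4 holds for $r\ge r_1:=(4\delta)^{1/(1+2\gamma)}$, and $r_1\le1$.

**Rademacher contexts.** Let $d'$ be the largest odd integer not exceeding $d$, and let $\mathcal P_u=\mathcal P_0$ be uniform on $\{\pm1\}^d$.

The variable $\sqrt{d'}\langle x,u\rangle$ is an odd integer, and each of its values has probability at most $1/\sqrt{d'}$. So (6) holds with $\eta=1/\sqrt{d'}$. Assumptions A1 and A3 and condition (i) follow from independence and symmetry. Since $\mathbb E\langle x,u\rangle^4\le3$, Hölder's inequality gives $\mathbb E|\langle x,u\rangle|\ge1/\sqrt3$, which proves (ii). Here A4 holds for $r\ge r_2:=2\delta d^{\gamma/2}$.

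Choose the family with the smaller threshold and set
$$r=\max\{\min(r_1,r_2),\sqrt{d/T}\}\le1.$$
Lemma 3 gives regret at least $d/(1024r)$, which is the claimed bound. ∎

## 6. Conclusion

For every margin exponent larger than one, the rate $d/\delta$ can be improved polynomially under the assumptions of MTW. In high dimension the minimax rate is $d\delta^{-\alpha/(3\alpha-2)}$, up to logarithms.

Two questions remain. The exponent of $d$ in the coefficient of $1/\delta$ lies between $(\alpha+1)/(2\alpha)$ and $(3\alpha+1)/(4\alpha)$, and we have not determined it. We also do not know whether a polynomial-time policy can achieve the improvement.

## Appendix A: Proof of Lemma 1

Work on the event $\mathcal E_{j-1}\cap\mathcal E_j$ of Lemma 7. On $\mathcal E_i$, suppose a function takes values in $[0,b]$ and has all its superlevel sets in the class $\mathcal S$ of that lemma. Integrating over levels shows that its empirical and population means differ by at most $b\sqrt{\kappa_i}$. This applies simultaneously to all the functions defining $\widehat\lambda_i$ and $\widehat L_i$.

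**Step 1: the Gram matrices.** Let $\lambda_i(\theta)$ be the population version of $\widehat\lambda_i(\theta)$. Regularity gives
$$|\widehat\lambda_i(\theta)-\lambda_i(\theta)|\le\ell_i^2\sqrt{\kappa_i}\le1/(8\ell_i),\qquad i\in\{j-1,j\}.$$
By A1 and A3, $\lambda_j(\Delta_\beta)\ge\underline\lambda-4e^{-\ell^2/2}\ge7/(8\ell)$. Hence $\widehat\lambda_j(\Delta_\beta)\ge3/(4\ell)$.

Suppose $\mathcal C_{j-1}\ne\emptyset$. Since $\lambda_j\ge\lambda_{j-1}$ pointwise,
$$\widehat\lambda_j(\widehat\theta_{j-1})\ge\frac5{8\ell_{j-1}}-\frac1{8\ell}\ge\frac1{2\ell}.$$
Suppose instead that $\mathcal C_{j-1}=\emptyset$. On either half of epoch $j$ and for any unit $u$, the empirical mean of $\langle x,u\rangle^2\wedge\ell^2$ is at least $2\cdot\frac7{8\ell}-\frac1{8\ell}\ge1/\ell$. In both cases,
$$\mathbf V_j^{(1)},\mathbf V_j^{(2)}\succeq\frac n{2\ell}\mathbf I.$$

Condition on the earlier epochs and on all contexts of epoch $j$. These determine the actions in epoch $j$ and are independent of its noises. Thus $\xi=\widehat\Delta_j-\Delta_\beta$ is conditionally $\tau^2$-subgaussian, with $\tau^2=4\ell/n$. A union bound over coordinates gives $\|\xi\|\le\tau\sqrt{2d\ell}=r$, except with probability $2de^{-\ell}$.

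When $\|\xi\|\le r$, we have $\Delta_\beta\in\mathcal C_j$, and all of $\mathcal C_j$ lies within $2r$ of $\Delta_\beta$.

**Step 2: chaining.** Fix $K\in[d]$ and $p\in\{1/d,2/d,\ldots,1\}$. Let $\Theta$ be the deterministic set of Lemma 2 with $\theta_0=\Delta_\beta$ and $\rho=2r$. Let $W$ be the bound in that lemma, where we may assume $W\ge\sqrt\ell$.

Put $\mathcal N_0=\{0\}$. For $1\le i\le I=\lfloor\log_2d\rfloor$, let $\mathcal N_i$ be a maximal $2^{-i}$-separated subset of $m(\Theta)$. Each $\mathcal N_i$ is a $2^{-i}$-net of $m(\Theta)$, and $\log|\mathcal N_i|\le4^iW^2$.

Except with probability $\ell e^{-\ell}$, all pairs $(v,v')\in\mathcal N_i\times\mathcal N_{i-1}$ with $1\le i\le I$ and $\|v-v'\|\le3\cdot2^{-i}$ satisfy
$$\langle\xi,v-v'\rangle\le3\cdot2^{-i}\tau\sqrt{4^{i+1}W^2+2\ell}\le C\tau W.$$
Each point of $m(\Theta)$ is a sum of $I\le\ell$ such differences and a remainder of norm at most $2/d$. The remainder contributes at most $2r/d\le3\tau\sqrt\ell$. Also $-\langle\xi,m(\Delta_\beta)\rangle\le\tau\sqrt{2\ell}$, except with probability $e^{-\ell}$. Therefore
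$$\sup_{\theta\in\Theta}\langle\xi,m(\theta)-m(\Delta_\beta)\rangle\le C\tau\ell W\le C\ell^3rK(p+d^{-1/4}).$$
This holds for all $d^2$ pairs $(K,p)$, except with probability $Cn^{-2}$.

Given $\theta$ and $K$, round $\mathbb P[|\langle x,\theta\rangle|<2r/K]$ up to a positive multiple $p$ of $1/d$. By Lemma 7,
$$p\le2\mathbb P_j[|\langle x,\theta\rangle|<2r/K]+\kappa_j+1/d,$$
and $\kappa_j\le Cr^2$. So for a sufficiently large universal $C_0$,
$$\tfrac12\langle\xi,m(\theta)-m(\Delta_\beta)\rangle\le\mathrm{pen}_j(\theta)\qquad\text{for all }\theta\in\mathcal C_j.\tag{7}$$

**Step 3: comparison with the optimal rule.** Let $L(\theta)=\frac12\langle\widehat\Delta_j,m(\widehat\Delta_j)-m(\theta)\rangle$. This is the population version of $\widehat L_j$ without truncation.

Where the rules $\theta$ and $\widehat\Delta_j$ disagree, $|\langle x,\widehat\Delta_j\rangle|\le|\langle x,\widehat\Delta_j-\theta\rangle|$. For $\theta\in\mathcal C_j$, truncation therefore changes the population mean by at most $2re^{-\ell^2/2}$. Hence
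$$|\widehat L_j(\theta)-L(\theta)|\le\ell r\sqrt{\kappa_j}+2re^{-\ell^2/2}\le C\ell r^2.$$
By (1), (7) and the minimality of $\widehat\theta_j$,
$$\begin{aligned}
R(\widehat\theta_j)&=L(\widehat\theta_j)-L(\Delta_\beta)+\tfrac12\langle\xi,m(\widehat\theta_j)-m(\Delta_\beta)\rangle\\
&\le\widehat L_j(\widehat\theta_j)+\mathrm{pen}_j(\widehat\theta_j)-\widehat L_j(\Delta_\beta)+C\ell r^2\\
&\le\mathrm{pen}_j(\Delta_\beta)+C\ell r^2.
\end{aligned}$$
Finally, $\mathbb P_j[|\Delta(x)|<2r/K]\le2\phi(2r/K)+\kappa_j$ by Lemma 7. This proves (2). ∎

## Appendix B: Proof of Lemma 2

From a large packing we will construct a random rule whose sign is strongly correlated with an inner product $\langle x,y\rangle$. The next lemma shows that a margin limits this correlation. Put $\bar p=p+3\cdot2^{-\ell}$.

**Lemma 4.** *In the setting of Lemma 2, let $1\le k\le d\ell$. Let $(y,z)\in\mathbb R^d\times\mathbb R^d$ be finitely supported, $1$-subgaussian and independent of $x$, with*
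$$\mathbb Ee^{(\|y\|^2+\|z\|^2)/2}\le e^k.$$
*Suppose $\theta=\bar\theta+\rho z/\sqrt k$ belongs to $\Theta$ almost surely, where $\bar\theta$ is deterministic. Then*
$$\mathbb E[\langle x,y\rangle\operatorname{sgn}\langle x,\theta\rangle]\le W_0:=C\Big(\ell^3K^2\sqrt{d/k}+\ell^{5/2}K\sqrt d\,\bar p\Big).$$

**Proof of Lemma 2.** Let $k=\log N$. We may assume $k\ge4$. The vectors $m(\theta_i)$ lie in the unit ball, so a volume comparison gives $k\le d\log(3d)\le d\ell$.

For $\lambda>0$ and $c\in\mathbb R^{2d}$, define
$$v_i=\big(\sqrt\lambda\,m(\theta_i),\ \sqrt k\,\theta_i/\rho\big),\qquad S_\lambda(c)=\sum_{i=1}^Ne^{-\|v_i-c\|^2/2},\qquad F(\lambda)=\max_c\log S_\lambda(c).$$
The maximum is attained at some $c$, and $S_\lambda(c)\ge1$ there. Draw $J\in[N]$ with probabilities proportional to $e^{-\|v_i-c\|^2/2}$, and write $(y,z)=v_J-c$. By maximality,
$$\mathbb Ee^{\langle u,(y,z)\rangle}=e^{\|u\|^2/2}\,\frac{S_\lambda(c+u)}{S_\lambda(c)}\le e^{\|u\|^2/2}.$$
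Also $\mathbb Ee^{(\|y\|^2+\|z\|^2)/2}=N/S_\lambda(c)\le e^k$. So Lemma 4 applies with $\theta=\theta_J$. Since $\mathbb Ey=0$,
$$\mathbb E\|y\|^2=\sqrt\lambda\,\mathbb E\langle y,m(\theta_J)\rangle\le\sqrt\lambda\,W_0.$$

Evaluate $S_{4\lambda}$ at the point obtained by doubling the first block of $c$. Jensen's inequality gives
$$F(4\lambda)\ge F(\lambda)+\log\mathbb Ee^{-3\|y\|^2/2}\ge F(\lambda)-\tfrac32\sqrt\lambda\,W_0.\tag{8}$$

The center $(0,\sqrt k\,\theta_0/\rho)$ shows that $F(\lambda)\ge k/2-\lambda/2$. Let $\Lambda=8k/\epsilon^2$. At most one $m(\theta_i)$ is at distance less than $\epsilon/2$ from any given point, so
$$F(\Lambda)\le\log(1+Ne^{-k})=\log2.$$
Summing (8) over $\lambda=\Lambda/4,\Lambda/16,\ldots$ gives $k/2-\log2\le\frac32\sqrt\Lambda\,W_0$. Hence $\epsilon\sqrt k\le CW_0$.

If the second term of $W_0$ is the larger, we are done, because $\sqrt d\,2^{-\ell}\le1$. Otherwise $\epsilon k\le C\ell^3K^2\sqrt d$, and
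$$\epsilon\sqrt k\le\sqrt{\epsilon k}\le C\ell^{3/2}Kd^{1/4}.\qquad\blacksquare$$

**Proof of Lemma 4.** Let $(y',z')$ be an independent copy of $(y,z)$. By Jensen's inequality, $\mathbb Ee^{\|y\|^2/(2k)}\le e$, and likewise for $z$. Conditioning on one vector and using subgaussianity of the other gives
$$\|\langle x,y\rangle\|_{L^\ell}+\|\langle y,y'\rangle\|_{L^{2\ell}}\le C\ell\sqrt k,\qquad\mathbb Ee^{|\langle z,z'\rangle|/\sqrt k}\le2e.\tag{9}$$

*Step 1: smoothing the sign.* Put $w=Kz/\sqrt k$. The point $\bar\theta=\mathbb E\theta$ lies within $\rho$ of $\theta_0$, so $\|w\|\le2K$. Moreover,
$$(K/\rho)\langle x,\theta\rangle=(K/\rho)\langle x,\bar\theta\rangle+\langle x,w\rangle.$$
Let $D=\lceil4K\sqrt\ell\rceil+1$, and let $B=B(x)$ be an integer in $[-D,D]$ nearest to $(K/\rho)\langle x,\bar\theta\rangle$. It takes at most $e^\ell$ values. Set $M=B+\langle x,w\rangle$.

Suppose $|\langle x,\theta\rangle|\ge\rho/K$ and $|\langle x,w\rangle|\le D-1$. Then $|M|\ge1/2$ and $\operatorname{sgn}M=\operatorname{sgn}\langle x,\theta\rangle$. Indeed, either rounding changes the first summand by at most $1/2$, or $|B|=D$ and both signs equal that of $B$. The supposition fails with probability at most $p+2e^{-2\ell}$.

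Take $f,f_\nu,\psi$ from Lemma 6, and let $\chi=|\operatorname{sgn}\langle x,\theta\rangle-f(M)|/2\in[0,1]$. By the previous paragraph,
$$\mathbb E\psi(M)\le\bar p,\qquad\mathbb E\chi\le\bar p.$$
Since $\bar p\ge2^{-\ell}$, we have $\bar p^{\,1-1/\ell}\le2\bar p$. Hölder's inequality and (9) give
$$\mathbb E[\langle x,y\rangle\operatorname{sgn}\langle x,\theta\rangle]\le\mathbb E\langle x,\bar V\rangle+C\ell\sqrt k\,\bar p,\qquad\text{where }\bar V=\mathbb E_{y,z}[yf(M)].\tag{10}$$
Here $\mathbb E_{y,z}$ integrates over $(y,z)$ only. Since $\mathbb Eyy^\top\preceq\mathbf I$ and $|f|\le1$, we have $\|\bar V\|\le1$.

*Step 2: estimating $\bar V$ from a noisy copy of $x$.* Let $Z\sim\mathcal N(0,\mathbf I)$ be independent of everything else, and define
$$s=\frac{128\ell^3K^2}{\sqrt k},\qquad U=\sqrt s\,x+Z,\qquad V=\mathbb E_{y,z}\Big[y\,f_{\|w\|^2/s}\big(B+\langle U,w\rangle/\sqrt s\big)\Big].$$
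The vector $V$ is a function of $(B,U)$. The argument of $f_{\|w\|^2/s}$ equals $M+\langle Z,w\rangle/\sqrt s$, so Lemma 6 gives $\mathbb E[V\mid x]=\bar V$.

Let $w',M'$ correspond to $z'$ and the same $x$. The Gaussian perturbations of $M$ and $M'$ have covariance $\langle w,w'\rangle/s=\langle z,z'\rangle/(128\ell^3\sqrt k)$. Put $\bar\psi(x)=\mathbb E_z\psi(M)$. By Lemma 6,
$$\begin{aligned}
\mathbb E\big[\|V-\bar V\|^2\mid x\big]&\le\mathbb E_{y,z,y',z'}\Big[|\langle y,y'\rangle|\,e^{|\langle z,z'\rangle|/(2\ell\sqrt k)}\,\psi(M)\psi(M')\Big]\\
&\le C\ell\sqrt k\,\bar\psi(x)^{2(1-1/\ell)}.
\end{aligned}\tag{11}$$
The last step is Hölder's inequality with exponents $2\ell$, $2\ell$ and $\ell/(\ell-1)$. It uses (9), $\psi\le1$, and the independence of $M$ and $M'$ given $x$.

*Step 3: the noisy copy reveals little.* Let $A=\mathbb E[x\mid B,U]$ and $\bar A=\mathbb E[A\mid x]$. Then
$$\mathbb E\langle x,\bar V\rangle=\mathbb E\langle x,V\rangle=\mathbb E\langle A,V\rangle=\mathbb E\langle\bar A,\bar V\rangle+\mathbb E\langle A,V-\bar V\rangle.$$
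Since $k\le d\ell$, both $sd$ and $s^2d$ are at least $\ell$. By Lemma 5, the first term on the right is at most
$$\|\bar A\|_{L^2}\le Cs\sqrt d\le C\ell^3K^2\sqrt{d/k}.$$
For the second term, apply the Cauchy–Schwarz inequality given $x$, then (11), Hölder's inequality and Lemma 5:
$$\begin{aligned}
\mathbb E\langle A,V-\bar V\rangle&\le C\sqrt\ell\,k^{1/4}\|A\|_{L^\ell}(\mathbb E\bar\psi)^{1-1/\ell}\\
&\le C\ell k^{1/4}\sqrt{sd}\,\bar p\le C\ell^{5/2}K\sqrt d\,\bar p.
\end{aligned}$$
The error term in (10) obeys the same bound, because $k\le d\ell$. ∎

## Appendix C: Additional Technical Lemmas

**Lemma 5.** *Let $x\in\mathbb R^d$ be $1$-subgaussian and let $B=B(x)$ take at most $e^\ell$ values. Let $U=\sqrt s\,x+Z$, where $Z\sim\mathcal N(0,\mathbf I)$ is independent of $x$ and $sd\ge\ell\ge1$. Then $A=\mathbb E[x\mid B,U]$ and $\bar A=\mathbb E[A\mid x]$ satisfy*
$$\|A\|_{L^q}\le C\sqrt{qsd}\quad(q\ge2),\qquad\mathbb E\|\bar A\|^2\le Cs^2d+2\ell.$$

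*Proof.* Let $\mu$ be the law of $x$, and put
$$g_x(u)=e^{\sqrt s\langle x,u\rangle-s\|x\|^2/2},\qquad G_b(u)=\int\mathbb 1\{B(x)=b\}\,g_x(u)\,\mu(dx).$$
The pair $(B,U)$ has density $G_b(u)$ with respect to counting measure times $\mathcal N(0,\mathbf I)$. Hence $\mathbb E[1/G_B(U)]\le e^\ell$.

Let $\imath=\log g_x(U)-\log G_B(U)$. Bayes' formula and subgaussianity give
$$\mathbb E\big[e^{\langle A,x\rangle-\|A\|^2/2-\imath}\mid B,U\big]\le1.$$
By Jensen's inequality, $\|A\|^2\le2\mathbb E[\imath\mid B,U]$. Moreover,
$$\imath\le\sqrt s\,|\langle x,Z\rangle|+s\|x\|^2/2+\log_+(1/G_B(U)).$$
The three terms have $L^q$ norms at most $Cq\sqrt{sd}$, $Cqsd$ and $\ell+Cq$. This proves the first bound.

For the second, draw $x'$ from the posterior law of $x$ given $(B,U)$, conditionally independently of $x$. With respect to $\mu\otimes\mu\otimes\mathcal N(0,\mathbf I)$, the triple $(x,x',U)$ has density
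$$\mathbb 1\{B(x)=B(x')\}\,g_x(u)g_{x'}(u)/G_{B(x)}(u).$$
The Gaussian integral of $g_xg_{x'}$ is $e^{s\langle x,x'\rangle}$. Integrating first in $u$ and then in $x'$ therefore gives
$$\mathbb E\exp\Big(\langle\bar A,x'\rangle-\tfrac12\|\bar A\|^2-s\langle x,x'\rangle+\log G_B(U)\Big)\le1.$$
We have $\mathbb E[x'\mid x]=\bar A$, $\mathbb E\langle x,x'\rangle=\mathbb E\|A\|^2$ and $\mathbb E\log G_B(U)\ge-\ell$. Jensen's inequality yields
$$\tfrac12\mathbb E\|\bar A\|^2\le s\,\mathbb E\|A\|^2+\ell.$$
The first bound with $q=2$ completes the proof. ∎

**Lemma 6.** *Let $\ell\ge2$ be even. Put $\psi(u)=1$ for $|u|<1/2$ and $\psi(u)=2^{-\ell}$ otherwise. There are functions $f$ and $(f_\nu)_{\nu\ge0}$ on $\mathbb R$, with $|f|\le1$ and $|f-\operatorname{sgn}|\le2\psi$, that have the following property. If $(\zeta,\zeta')$ is a centered Gaussian pair with variances $\nu,\nu'$ and covariance $\varrho$, then for all $u,u'$,*
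$$\mathbb Ef_\nu(u+\zeta)=f(u),\qquad\big|\mathrm{Cov}\big(f_\nu(u+\zeta),f_{\nu'}(u'+\zeta')\big)\big|\le e^{64\ell^2|\varrho|}\psi(u)\psi(u').$$

*Proof.* Let $g(v)=\sin(v)/v=\frac12\int_{-1}^1e^{\mathrm i\omega v}d\omega$. Differentiating under the integral and integrating by parts gives $|g^{(i)}(v)|\le\min(1,2/|v|)$ for every $i\ge0$. Define
$$f(u)=c_\ell\int_0^{8u}g(v)^\ell dv,\qquad c_\ell^{-1}=\int_0^\infty g(v)^\ell dv.$$
Then $f$ is odd and $|f|\le1$. On $[0,\ell^{-1/2}]$ we have $g(v)^\ell\ge1-\ell v^2/6\ge5/6$, so $c_\ell\le\ell$. For $u\ge1/2$,
$$1-f(u)\le\ell\int_4^\infty v^{-\ell}dv\le2\cdot2^{-\ell}.$$
Leibniz's rule gives $|f^{(i)}(u)|\le(8\ell)^i\psi(u)$ for all $i\ge1$.

Since $g^\ell$ is the characteristic function of a bounded symmetric variable, $f(u)=\int\omega^{-1}\sin(\omega u)\,\Pi(d\omega)$ for a finite, compactly supported measure $\Pi$. Set
$$f_\nu(u)=\int\omega^{-1}\sin(\omega u)\,e^{\nu\omega^2/2}\,\Pi(d\omega).$$
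The formula for the mean follows from $\mathbb Ee^{\mathrm i\omega\zeta}=e^{-\nu\omega^2/2}$. Similarly,
$$\mathbb E\big[e^{\mathrm i\omega\zeta+\nu\omega^2/2}\,e^{\mathrm i\omega'\zeta'+\nu'\omega'^2/2}\big]=e^{-\varrho\omega\omega'}.$$
Expanding the right side in powers of $\varrho$ shows that the covariance equals $\sum_{i\ge1}\varrho^if^{(i)}(u)f^{(i)}(u')/i!$. The derivative bounds finish the proof. ∎

**Lemma 7.** *Let $\mathcal S$ be the class of Boolean combinations of at most four affine halfspaces in $\mathbb R^d$. There is a universal $C_1\ge1$ such that, with $\kappa_j=C_1d\ell_j/n_j$, the following event $\mathcal E_j$ has probability at least $1-n_j^{-2}$. For every $S\in\mathcal S$, and for $Q$ the empirical context law of epoch $j$ or of either of its halves,*
$$|Q(S)-\mathcal P_x(S)|\le\sqrt{\kappa_j},\qquad Q(S)\le2\mathcal P_x(S)+\kappa_j,\qquad\mathcal P_x(S)\le2Q(S)+\kappa_j.$$

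*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). Let $Q$ be the empirical law of $n$ i.i.d. points from $P$, and let $\mathbb S$ be the growth function of a class of sets. With probability at least $1-2\eta$, every set $S$ in the class satisfies
$$|Q(S)-P(S)|\le2\sqrt{\max\{Q(S),P(S)\}\,\frac{\log\mathbb S(2n)+\log(4/\eta)}n}.$$
For $\mathcal S$, Sauer's lemma gives $\mathbb S(2n)\le2^{16}(2n+1)^{4(d+1)}$. Apply the inequality to the three samples with $\eta=n_j^{-2}/6$. This gives $|Q(S)-\mathcal P_x(S)|\le\sqrt{\kappa_j\max\{Q(S),\mathcal P_x(S)\}}$, which implies all three claims. ∎

## References

Balcan, M.-F., A. Blum. 2010. A discriminative model for semi-supervised learning. *Journal of the ACM* **57**(3).

Banaszczyk, W. 1993. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen* **296** 625–635.

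Bastani, H., M. Bayati, K. Khosravi. 2021. Mostly exploration-free algorithms for contextual bandits. *Management Science* **67**(3) 1329–1349.

Ben-David, S., T. Lu, D. Pál, M. Sotáková. 2009. Learning low-density separators. *AISTATS*. arXiv:0805.2891.

Boucheron, S., O. Bousquet, G. Lugosi. 2005. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9** 323–375.

Chakrabarti, A., O. Regev. 2012. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing* **41**(5) 1299–1317.

Diakonikolas, I., D. M. Kane, A. Stewart. 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* **23** 532–569.

Goldenshluger, A., A. Zeevi. 2013. A linear response bandit problem. *Stochastic Systems* **3**(1) 230–261.

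Jiang, H., Y. T. Lee, S. S. Vempala. 2019. A generalized central limit conjecture for convex bodies. arXiv:1909.13127.

Lee, H., T. Hwang, M.-h. Oh. 2025. Lasso bandit with compatibility condition on optimal arm. *ICLR*.

Li, K., Y. Yang, N. N. Narisetty. 2021. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. arXiv:2109.11612.

Ma, W., T. T. Cai. 2026. Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

Mao, X., Z. Tang, Y. Wang. On the optimal regret of linear contextual bandit under generalized margin condition. Manuscript.

Oh, M.-h., H. Lee. 2026. Linear contextual bandits with quasi-optimism. arXiv:2612.09742.

Papini, M., A. Tirinzoni, M. Restelli, A. Lazaric, M. Pirotta. 2021. Leveraging good representations in linear contextual bandits. *ICML*. arXiv:2104.03781.

Russo, D., J. Zou. 2016. Controlling bias in adaptive data analysis using information theory. *AISTATS*.

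Song, Y., M. Zhou. 2022. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735.

Stefanski, L. A., R. J. Carroll. 1990. Deconvoluting kernel density estimators. *Statistics* **21**(2) 169–184.

Zadik, I. 2026. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.
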